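# The Network Cost of Recall and Separation in Distributed Locality Sensitive Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributed index for similarity search stores each point on one machine and sends each query to a few machines. The Layered LSH scheme of Bahmani, Goel and Shinde makes $O(\sqrt{\log n})$ calls per query. Its load balance guarantee is that two far points land on different machines with constant probability. We ask how far guarantees of this kind can be improved.

Consider a data-independent, single-copy scheme for high-dimensional Euclidean space. Suppose it makes $f$ calls per query, misses a point within distance $1$ with probability at most $\delta\le 1/4$, and puts two points at distance at least $c$ on the same machine with probability at most $\xi$. We show that the best possible $\xi$ is governed by
$$\kappa=\frac{c^2\ln f}{\big(\sqrt{\ln(1/\delta)}+\sqrt{\ln(f/\delta)}\big)^2}.$$
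As $f\to\infty$ with $\kappa\le f^{o(1)}$, the optimal value of $\ln(1/\xi)/\ln f$ is within a factor $1.23$ of $\max\{1,\kappa/4\}$. The factor tends to $1$ when $\kappa\le2$ and when $\kappa\to\infty$.

For fixed $c$ and $\delta$, broadcast can be beaten by a polynomial factor exactly when $c>\sqrt2$, and the saving in the exponent is $\Theta((1-2/c^2)^3)$. For large $c$ the optimal exponent is $4/c^2-\Theta(c^{-6})$. The lower bound comes from an inequality between entropy and return probability for the heat flow. The upper bound near the threshold hashes with spiked random matrices. We count network calls only, not local computation.

## 1 Introduction

Large data sets for similarity search are spread over many machines, and every machine that a query visits costs a network call. Keeping near points together saves calls. Keeping far points apart spreads the load. The two goals conflict, and the conflict grows as we ask for higher recall.

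Bahmani, Goel and Shinde [3] studied this conflict for Locality Sensitive Hashing (LSH) [12]. They proved one theorem about the number of calls and one about the probability that two far points share a machine. They also observed that their network cost does not grow when more buckets are probed to improve search quality. Their paper contains no lower bound.

In this paper, we give nearly matching upper and lower bounds on the three-way trade-off between calls, recall and separation. The rest of this section gives the background, an overview of the proofs, and a list of results.

### 1.1 Background

**Layered LSH:** Entropy LSH [20] stores a point $p$ in a bucket $H(p)\in\mathbb Z^k$, where $k=\Theta(\log n)$. A query examines the buckets of many random offsets of itself. Layered LSH applies a second, one-dimensional LSH function $G$ and stores $p$ on machine $G(H(p))$. With high probability, all offsets of a query then fall on $O(\sqrt{\log n})$ machines.

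**Three measures:** We scale the search radius to $1$ and call two points *far* if their distance is at least $c$. A scheme has three measures:

- its *cost* $f$, the number of machines called per query;
- its *miss probability* $\delta$, the chance that the machine of a given near point is not called;
- its *collision probability* $\xi$, the chance that two far points share a machine.

The last is the measure of load balance in [3]. It bounds, for every data set and every point $p$, the expected fraction of the points far from $p$ that are stored with $p$.

**Broadcast:** We can always assign points to $f$ machines at random and call all of them. This gives $\delta=0$ and $\xi=1/f$. So a constant collision probability needs only $O(1)$ calls, and locality is useful only when it makes $f\xi$ small.

### 1.2 Overview of Our Approach

For the upper bounds, the keys compete for each point in a Poisson race. A point is stored under its winning key, and a query calls the keys that do well for it.

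For the lower bound, we let a query diffuse away from a data point by Brownian motion. The proof has two steps.

The first step converts recall into distance. If a scheme almost never misses at distance $1$, it must still succeed half the time at a much larger distance. This replaces $c^2$ by $\kappa$.

The second step shows that the diffusing point is fairly likely to be back in its original cell at a much later time. A point that stays in the small region routed to its machine produces little entropy. We run this low-entropy flow forward and then backward along a closed path in time, and bound the price of making Brownian motion follow it. A suitable random path charges all the entropy at the same rate.

### 1.3 Our Results

All results concern data-independent schemes that store one copy of each point, with $\delta\le1/4$. The lower bounds hold for expected cost. They need dimension $\Omega(\log(1/\delta\xi))$, and $\omega(\log(1/\delta\xi))$ for the sharp constants. The upper bounds hold for worst-case cost in every dimension. Define
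$$\rho(\kappa)=\begin{cases}1,&0<\kappa\le2,\\[2pt] \dfrac2\kappa+\dfrac1\pi\sin\dfrac{2\pi}\kappa,&\kappa>2.\end{cases}$$

1. As $f\to\infty$, every scheme has $\ln(1/\xi)\le(1+o(1))\ln f/\rho(\kappa)$. If $\kappa\le f^{o(1)}$, this is tight within a factor $1.23$ (Corollary 13). If also $\kappa\to\infty$, it is asymptotically exact, and the optimal trade-off is
$$\ln f=(1+o(1))\left(\frac{4\ln(1/\xi)}{c^2}+\frac4c\sqrt{\ln(1/\xi)\ln(1/\delta)}\right).$$

2. For fixed $c$ and $\delta$, the cost is at least $(1/\xi)^{\rho(c^2)-o(1)}$. Broadcast has the optimal exponent exactly when $c\le\sqrt2$. Above this threshold, the saving in the exponent lies between $(1-2/c^2)^3$ and $\pi^2/6$ times that (Corollary 14). The standard technique for LSH lower bounds gives only the first term, $2/c^2$, of $\rho(c^2)$.

3. Take the parameters of Layered LSH, $f=\Theta(\sqrt{\log n})$ and $\delta=n^{-\Theta(1)}$. No scheme beats broadcast by more than a factor $8$ until $c=\Omega(\sqrt{\log n/\log\log n})$. For $c\le(\log n)^{3/4-\Omega(1)}$, the optimal collision probability satisfies
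$$\ln(1/\xi)=\Theta\big(\log\log n+c^2(\log\log n)^2/\log n\big)$$
(Corollary 15). In this range the analysis of Layered LSH gives $\xi=O(1/c)$.

Section 2 defines the model. Section 3 presents the schemes, their analysis and the lower bound. Section 4 compares the bounds numerically, Section 5 discusses related work, and Section 6 concludes.

## 2 Preliminaries

**Routing schemes:** We formalize the three measures as follows.

**Definition 1.** Let $c,f\ge1$. A *$(c,f,\delta,\xi)$-scheme* on $\mathbb R^d$ is a random pair of maps $h:\mathbb R^d\to[M]$ and $R:\mathbb R^d\to2^{[M]}$, for some finite $M$, such that:

- $\mathbb E|R(q)|\le f$ for all $q$;
- $\Pr[h(p)\notin R(q)]\le\delta$ whenever $\|p-q\|\le1$;
- $\Pr[h(x)=h(y)]\le\xi$ whenever $\|x-y\|\ge c$.

The maps are jointly measurable in the point and the randomness. The scheme is *strict* if $|R(q)|\le f$ always.

Point $p$ is stored on machine $h(p)$, and query $q$ is sent to the machines in $R(q)$. The number $M$ of machines is not restricted. Broadcast is the strict scheme that colors the cells of a fine grid at random with $\lfloor f\rfloor$ colors and calls every color.

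**Layered LSH as a scheme:** Take $h=G\circ H$, with the first-layer bin width of the order of the search radius and the second-layer width $\Theta(\sqrt k)$. Let $R(q)$ be an interval of $O(\sqrt{\log n})$ keys around $h(q)$, and hash the keys to a large number of machines. The proofs of Theorems 8 and 11 in [3] give $\delta=n^{-\Omega(1)}$ and $\xi=O(1/c)+n^{-\Omega(1)}$.

**The function $\rho$:** Throughout, $\kappa=\kappa(c,f,\delta)$ is the parameter displayed in the abstract. The function $x+\sin(\pi x)/\pi$ is increasing and concave on $[0,1]$. Hence
$$\rho(\kappa)\text{ is nonincreasing, and }\kappa\rho(\kappa)\text{ is nondecreasing with limit }4.\tag{2.1}$$

**Standard estimates:** We use the following Chernoff bounds and the Gaussian Poincaré inequality.

**Fact 2.** Let $Z$ be a standard Gaussian vector in $\mathbb R^d$ and let $0<\varepsilon<1$.

- Each of the events $\|Z\|>(1+\varepsilon)\sqrt d$ and $\|Z\|<(1-\varepsilon)\sqrt d$ has probability at most $e^{-\varepsilon^2d/2}$.
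- A $\sigma$-Lipschitz function of $Z$ has variance at most $\sigma^2$.
- If $N$ is Poisson with mean $\lambda\le x$, then $\Pr[N\ge x]\le e^{-\lambda}(e\lambda/x)^x$.

## 3 Distributed LSH with Few Calls

### 3.1 Race LSH

A *weight* is a random function $W:\mathbb R^d\to[0,\infty)$ with $\mathbb EW(x)=1$ for every $x$. Let $t_1<t_2<\cdots$ be a unit-rate Poisson process, and let $W_1,W_2,\dots$ be independent copies of $W$. The *score* of key $i$ at $x$ is $S_i(x)=t_i/W_i(x)$. The *winner* $i(x)$ is the key of smallest score.

We describe the schemes in terms of keys. Mapping the keys independently and uniformly to $M$ machines adds at most $1/M$ to $\xi$, and does not increase $f$ or $\delta$.

**The linear race:** Given $\sigma,\gamma>0$ and $\Lambda\ge1$, put
$$W(x)=e^{\sigma\langle g,x\rangle-\sigma^2\|x\|^2/2},\qquad \ell=\sigma^2/2+\sigma\sqrt{2\gamma},\qquad F=\Lambda e^\ell,$$
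where $g$ is a standard Gaussian vector. Call $p$ *regular* if its winning score is at most $\Lambda$ and at most $8F$ keys have $S_i(p)\le eF$. A regular point is stored under its winner. Any other point is stored under an extra key $0$. A query calls key $0$ and its own $\lfloor19F\rfloor$ keys of smallest score.

**The planted race:** Let $\mathcal V\subset\mathbb R^m$ be the orbit of a unit vector under a finite group of orthogonal maps. For $\sigma>0$ define
$$L_\sigma(X)=\frac1{|\mathcal V|}\sum_{v\in\mathcal V}e^{\sigma\langle v,X\rangle-\sigma^2/2},\qquad D(\sigma)=\mathbb E\ln L_\sigma(\sigma v+Z).$$
By symmetry, the law of $L_\sigma(zv+Z)$ does not depend on $v\in\mathcal V$, for any real $z$. Let $\pi_\sigma$ be the law of $\sigma v+Z$ for uniform $v$. Its density with respect to the standard Gaussian is $L_\sigma$, and its relative entropy is $D(\sigma)\ge0$.

Given $\sigma\ge1$ and $\alpha,\delta\in(0,1)$, put $C=2/\sqrt\delta$ and $w=2e^{D(\sigma)+C\sigma}$. Define
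$$\mathcal A=\{|\ln L_\sigma-D(\sigma)|\le C\sigma\},\qquad\mathcal B=\{\ln L_{\alpha\sigma}\ge D(\alpha\sigma)-C\sigma\}.$$
Let $X:\mathbb R^d\to\mathbb R^m$ have independent coordinates, each a continuous centered Gaussian field with covariance $\alpha^{\|x-y\|^2}$. Key $i$ has its own copy $X_i$ of this field, and its weight is
$$W_i(x)=\frac{L_\sigma(X_i(x))\,\mathbf 1_{\mathcal A}(X_i(x))}{\pi_\sigma(\mathcal A)}.$$
A point is stored under its winner. A query $q$ calls the keys with $t_i\le C^2w$ and $X_i(q)\in\mathcal B$. If there are more than $f_0=C^4we^{C\sigma-D(\alpha\sigma)}$ such keys, it calls none.

### 3.2 Analysis of the Schemes

We need one published result, the limiting free energy of the spiked Wigner model.

**Fact 3** ([7]; in this form, [16]). Let $m=\binom N2$ and $\mathcal V=\{(\epsilon_i\epsilon_j)_{i<j}/\sqrt m:\epsilon\in\{\pm1\}^N\}$. For fixed $y>0$, as $N\to\infty$,
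$$\frac1ND\big(\sqrt{ym/N}\big)\to\mathcal D(y):=\sup_{r\ge0}\Big(\phi(r)-\frac{r^2}{4y}\Big),$$
where $\phi(r)=\mathbb E\ln\cosh(r+\sqrt rZ_1)-r/2$ and $Z_1$ is a standard normal variable.

The next lemma collects two standard properties of Poisson races.

**Lemma 4.** Fix $p,x,y\in\mathbb R^d$.

(a) The finite scores $S_i(p)$ form a unit-rate Poisson process. The random objects attached to these keys ($g_i$ or $X_i$) are independent marks, whose law is the original law reweighted by $W(p)$.

(b) $\Pr[i(x)=i(y)]\le\mathbb E\min\{W(x),W(y)\}$.

*Proof.* Part (a) is the mapping theorem for Poisson processes, with the substitution $t=SW(p)$. For (b), consider a key with time $t$ and weight $W$. By (a), it wins at $x$ with probability $e^{-t/W(x)}$, and likewise at $y$. By the Mecke formula, the probability of a common winner is at most $\mathbb E\int_0^\infty e^{-t/\min\{W(x),W(y)\}}\,dt$. ∎

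**Theorem 5.** For every $c\ge1$ and every $d$, the linear race on $\lceil e^\Lambda\rceil$ machines is a strict scheme with
$$f=20\Lambda e^\ell,\qquad\delta=2e^{-\gamma},\qquad\xi=e^{-\sigma^2c^2/8}+3e^{-\Lambda}.$$

*Proof.* The cost is at most $19F+1\le20F$.

By Lemma 4(a) and Fact 2, a point is irregular with probability at most $e^{-\Lambda}+e^{-eF}\le2e^{-\Lambda}$. By Lemma 4(b), two points have a common winner with probability at most
$$\mathbb E\sqrt{W(x)W(y)}=e^{-\sigma^2\|x-y\|^2/8}.$$
Adding $1/M$ gives the bound on $\xi$.

Now let $\|p-q\|\le1$ and put $z=\sigma\|p-q\|\le\sigma$. Reweighting by $W(p)$ shifts the mean of $g$ to $\sigma p$. Under this law, $\ln(S(q)/S(p))$ is distributed as $zZ_1+z^2/2$. So, except with probability $e^{-\gamma}$, the winner $i=i(p)$ has $S_i(q)\le e^\ell S_i(p)$.

Suppose this holds and $p$ is missed. Then $p$ is regular, $S_i(q)\le F$, and at least $\lfloor19F\rfloor\ge18F$ keys have score at most $F$ at $q$. By regularity, the number $N$ of keys with $S_j(q)\le F$ and $S_j(p)>eF$ is at least $10F$.

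By Lemma 4(a) applied at $q$, the variable $N$ is Poisson with mean
$$\lambda\le F\Pr[zZ_1+z^2/2>1]\le F\sqrt e\,e^{-1/(2\sigma^2)}.$$
The last step is the Gaussian tail bound when $z^2\le2$, and is trivial when $z^2>2$. Since $e^{3/2}<10$, Fact 2 gives $\Pr[N\ge10F]\le e^{-10F/(2\sigma^2)}$. This is at most $e^{-\gamma}$, because $F\ge e^\ell\ge\ell^2\ge2\sigma^2\gamma$. ∎

**Lemma 6.** On sufficiently many machines, the planted race is a strict scheme with miss probability at most $\delta$ and
$$f\le e^{D(\sigma)-D(\alpha\sigma)+O(\sigma)},\qquad\xi\le e^{D(\sigma)+O(\sigma)}\sup_{0\le\beta\le\alpha^{c^2}}\Pr[Z\in\mathcal A,\ Z^\beta\in\mathcal A].$$
Here $Z$ and $Z^\beta$ are standard Gaussian vectors with correlation $\beta$. The implied constants depend only on $\delta$.

*Proof.* The cost is at most $f_0$. The function $\ln L_\sigma$ is $\sigma$-Lipschitz, so Fact 2 and Chebyshev's inequality give $\pi_\sigma(\mathcal A)\ge1-C^{-2}\ge1/2$. Thus $W\le w$, and Lemma 4(b) gives the bound on $\xi$.

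Let $\|p-q\|\le1$. A miss has three possible causes.

First, the query may have too many keys. By Markov's inequality, $\mathcal B$ has Gaussian measure at most $e^{C\sigma-D(\alpha\sigma)}$. So the expected number of keys is at most $f_0/C^2$, and the limit is exceeded with probability at most $C^{-2}$.

Second, the winner of $p$ may have $t_i>C^2w$. This requires a winning score above $C^2$, which has probability $e^{-C^2}\le C^{-2}$.

Third, the winner may have $X_i(q)\notin\mathcal B$. By Lemma 4(a), $X_i(p)$ has the law $\pi_\sigma$ conditioned on $\mathcal A$. The conditional law of $X_i(q)$ given $X_i(p)$ is not changed by the reweighting. Hence $X_i(q)$ is within total variation $C^{-2}$ of $\pi_z$, where $z=\alpha^{\|p-q\|^2}\sigma\ge\alpha\sigma$.

The function $z\mapsto\mathbb E\ln L_{\alpha\sigma}(zv+Z)$ is convex. It is at most $0$ at $z=0$ by Jensen's inequality, and it equals $D(\alpha\sigma)\ge0$ at $z=\alpha\sigma$. So it is at least $D(\alpha\sigma)$ for $z\ge\alpha\sigma$, and Chebyshev's inequality gives $\pi_z(\mathcal B)\ge1-C^{-2}$.

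The three causes have total probability at most $4C^{-2}=\delta$. ∎

**Theorem 7.** Fix $c>\sqrt2$ and $\delta\in(0,1)$, and fix any $\rho'$ larger than
$$\rho_+(c)=\min\left\{\ \inf_{0<\alpha<1}(1-\alpha^2)\frac{1+\alpha^{c^2}}{1-\alpha^{c^2}},\ \ 1-\Big(1-\frac2{c^2}\Big)^3\right\}.$$
For all sufficiently small $\xi$, there is a strict $(c,\xi^{-\rho'},\delta,\xi)$-scheme in every dimension.

*Proof.* For the first expression, take $m=1$ and $\mathcal V=\{1\}$. Then $D(\sigma)=\sigma^2/2$ and $\mathcal A=[\sigma-C,\sigma+C]$. For $\sigma>C$,
$$\Pr[Z,Z^\beta\in\mathcal A]\le\Pr[Z+Z^\beta\ge2(\sigma-C)]\le e^{-(\sigma-C)^2/(1+\beta)}.$$
Lemma 6 now gives
$$\ln f\le(1-\alpha^2)\frac{\sigma^2}2+O(\sigma),\qquad\ln\frac1\xi\ge\frac{1-\alpha^{c^2}}{1+\alpha^{c^2}}\cdot\frac{\sigma^2}2-O(\sigma).$$
Let $\sigma\to\infty$.

For the second expression, take $\mathcal V$ from Fact 3. Fix small $u,\varepsilon>0$ and put
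$$y=e^u,\qquad\sigma^2=ym/N,\qquad\alpha^{c^2}=e^{-(1+\varepsilon)u}.$$
For $0\le\beta\le\alpha^{c^2}$ we have $\beta y\le e^{-\varepsilon u}<1$. With independent uniform signs $\epsilon_i$,
$$\mathbb E\,L_\sigma(Z)L_\sigma(Z^\beta)=\mathbb E_{v,v'}e^{\beta\sigma^2\langle v,v'\rangle}\le\mathbb E\,e^{\beta y(\sum_i\epsilon_i)^2/(2N)}=\mathbb E\cosh^N\!\big(\sqrt{\beta y/N}\,Z_1\big)\le(1-\beta y)^{-1/2}.$$
Markov's inequality gives $\Pr[Z,Z^\beta\in\mathcal A]\le e^{-2D(\sigma)+O(\sqrt N)}$. By Lemma 6 and Fact 3,
$$\ln f\le N\big(\mathcal D(y)-\mathcal D(\alpha^2y)\big)+o(N),\qquad\ln(1/\xi)\ge N\mathcal D(y)-o(N).\tag{3.1}$$

It remains to expand $\mathcal D$ near $1$. Put $Y=r+\sqrt rZ_1$. The density of $Y$ at $-x$ is $e^{-2x}$ times its density at $x$, which implies $\mathbb E\tanh Y=\mathbb E\tanh^2Y$. Gaussian integration by parts then gives, for $r>0$,
$$\phi'(r)=\mathbb E\tanh Y-\tfrac12\mathbb E\tanh^2Y=\tfrac12\mathbb E\big[\tanh Y-\tanh(\sqrt rZ_1)\big]<\tfrac12\min\{r,1\}.$$
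So $\phi(r)<\min\{r^2/4,r/2\}$. Hence the maximizing $r$ in $\mathcal D(y)$ tends to $0$ as $y\downarrow1$.

From $\ln\cosh x=x^2/2-x^4/12+x^6/45+O(x^8)$ we get $\phi(r)=r^2/4-r^3/6+O(r^4)$. Therefore, as $u\downarrow0$,
$$\mathcal D(e^u)=(1+o(1))\max_{r\ge0}\Big(\frac{ur^2}4-\frac{r^3}6\Big)=(1+o(1))\frac{u^3}{12}.$$
Since $\ln(\alpha^2y)=u(1-2(1+\varepsilon)/c^2)$, the exponent $1-\mathcal D(\alpha^2y)/\mathcal D(y)$ in (3.1) tends to $1-(1-2(1+\varepsilon)/c^2)^3$. Choose $\varepsilon$ and then $u$ small, and let $N\to\infty$. ∎

### 3.3 The Lower Bound

The plan is as follows. Lemma 8 bounds the entropy produced by the heat flow between two sets. From it we derive Lemma 9, which converts recall into distance. Lemma 10 and Theorem 11 then convert entropy into return probability. Theorem 12 combines the two conversions.

We first fix notation. Let $\Omega$ be the product of a probability space, a finite set with counting measure, and a flat torus with its uniform probability measure. This is a finite measure space, and integrals without limits are over $\Omega$. The gradient, the Laplacian $\Delta$ and the heat semigroup $P_s=e^{s\Delta}$ act on the torus coordinate.

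For $a,b:\Omega\to[0,1]$, write $|a|=\int a$ and
$$K_{ab}(s)=\int a\,P_sb,\qquad\psi_{ab}(s)=\sqrt{\ln\frac{|a|}{K_{ab}(s)}}+\sqrt{\ln\frac{|b|}{K_{ab}(s)}}.$$
The heat kernel is positive. So if $K_{ab}(s)>0$ for one $s>0$, the same holds for all $s>0$. We consider only such pairs.

Call a function *smoothed* if it has the form $a_\eta=\eta+(1-2\eta)P_\eta a$ with $0<\eta<1/2$. Its values lie in $[\eta,1-\eta]$ and its derivatives of each order are bounded. This justifies every differentiation under the integral and integration by parts below. As $\eta\to0$, we have $a_\eta\to a$ in $L^2(\Omega)$, so $|a|$, $K$ and $\psi$ all converge.

For smoothed $a,b$, a fixed $s>0$ and $0\le\theta\le s$, put
$$K=K_{ab}(s),\qquad u_\theta=P_\theta a,\qquad v_\theta=P_{s-\theta}b,\qquad\mu_\theta=u_\theta v_\theta/K.$$
Each $\mu_\theta$ is a probability density on $\Omega$. Also put
$$U=\nabla\ln u_\theta,\qquad V=\nabla\ln v_\theta,\qquad A(\theta)=\int\mu_\theta\|U\|^2,\qquad B(\theta)=\int\mu_\theta\|V\|^2.$$

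**Lemma 8.** For smoothed $a,b$,
$$\int_0^sA(\theta)\,d\theta\le\ln\frac{|b|}K,\qquad\int_0^sB(\theta)\,d\theta\le\ln\frac{|a|}K.$$

*Proof.* Since $\partial_\theta u=\Delta u$ and $\partial_\theta v=-\Delta v$,
$$\frac d{d\theta}\int v\,u\ln u=\int v\big[(1+\ln u)\Delta u-\Delta(u\ln u)\big]=-\int v\frac{\|\nabla u\|^2}u=-KA(\theta).$$
Integrate over $\theta$. Using $\ln u_0\le0$ and then Jensen's inequality,
$$\int_0^sA\,d\theta\le\int\mu_s\ln\frac1{u_s}\le\ln\int\frac{\mu_s}{u_s}=\ln\frac{|b|}K.$$
The second bound is symmetric. ∎

**Lemma 9.** For all $a,b$, the function $s\mapsto s\,\psi_{ab}(s)^2$ is nondecreasing.

*Proof.* It suffices to treat smoothed $a,b$. For every $\theta\in[0,s]$,
$$K'_{ab}(s)=\int u_\theta\Delta v_\theta=-K\int\mu_\theta\langle U,V\rangle.$$
Put $x=\ln(|a|/K)$ and $y=\ln(|b|/K)$; both are positive. Averaging over $\theta$ and using Cauchy–Schwarz and Lemma 8, we get $s|K'|/K\le\sqrt{xy}$. Hence
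$$|\psi'|=\frac{|K'|}K\Big(\frac1{2\sqrt x}+\frac1{2\sqrt y}\Big)\le\frac\psi{2s},$$
and so $(s\psi^2)'\ge0$. ∎

A *loop* is a $C^1$ map $\theta:[0,T]\to[0,s]$ with $\theta(0)=\theta(T)=0$. For a continuous function $I\ge0$ on $[0,s]$, define
$$J_\theta(I)=\frac14\int_0^T\big(1+\theta'(\tau)^2\big)\,I(\theta(\tau))\,d\tau.$$

**Lemma 10.** If $T>2s$, there is a random loop such that, for every $I$,
$$\mathbb E\,J_\theta(I)=\frac1{\rho(T/s)}\int_0^sI(\theta)\,d\theta.$$

*Proof.* Put $\omega=\pi/T$. Then $\omega s<\pi/2$, so $z_0=\cos^2(\omega s)>0$. For $z\in(z_0,1)$, define a loop by
$$\sin(\omega\theta(\tau))=\sqrt{1-z}\,\sin(\omega\tau).$$
Write $y=\cos^2(\omega\theta)$. Differentiating gives $\theta'^2=(y-z)/y$. The loop rises until $y=z$ and then falls symmetrically. Changing variables from $\tau$ to $\theta$,
$$J_\theta(I)=\frac12\int_0^s\mathbf 1\{y>z\}\,\frac{2y-z}{\sqrt{y(y-z)}}\,I(\theta)\,d\theta.$$

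Choose $z$ with density proportional to $z^{-2}(z-z_0)^{-1/2}$. We use the elementary integrals
$$\int_{z_0}^y\frac{dz}{z\sqrt{(y-z)(z-z_0)}}=\frac\pi{\sqrt{yz_0}},\qquad\int_{z_0}^y\frac{dz}{z^2\sqrt{(y-z)(z-z_0)}}=\frac{\pi(y+z_0)}{2(yz_0)^{3/2}}.$$
They give
$$\int_{z_0}^y\frac{2y-z}{\sqrt{y(y-z)}}\cdot\frac{dz}{z^2\sqrt{z-z_0}}=\frac\pi{z_0^{3/2}},$$
which does not depend on $y$. So $\mathbb EJ_\theta(I)=C_0\int_0^sI\,d\theta$ for some constant $C_0$.

To find $C_0$, take $I(\theta)=\cos^2(\omega\theta)$. Along the loop we have $y=1-(1-z)\sin^2(\omega\tau)$, so for every $z$,
$$J_\theta(I)=\frac14\int_0^T(2y-z)\,d\tau=\frac T4.$$
On the other hand,
$$\int_0^sI\,d\theta=\frac s2+\frac{\sin2\omega s}{4\omega}=\frac T4\,\rho(T/s).$$
Hence $C_0=1/\rho(T/s)$. ∎

**Theorem 11.** Let $a,b:\Omega\to\{0,1\}$ and $s,T>0$. Then
$$\ln\frac{K_{ab}(s)}{K_{aa}(T)}\le\frac{\psi_{ab}(s)^2}{\rho(T/s)}.$$
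If $T\le2s$, then moreover $K_{aa}(T)\ge K_{ab}(s)^2/|b|$.

*Proof.* If $T\le2s$, then by Cauchy–Schwarz,
$$K_{aa}(T)=\|P_{T/2}a\|_2^2\ge\|P_sa\|_2^2\ge K_{ab}(s)^2/|b|.$$
This gives both claims.

Now let $T>2s$. Replace $a,b$ by their smoothed versions, and fix a loop $\theta$. Define
$$\varphi_\tau=\ln P_{T-\tau}a,\qquad\Phi(\tau)=\int\mu_{\theta(\tau)}\varphi_\tau.$$
We have the identities
$$\partial_\tau\varphi=-\Delta\varphi-\|\nabla\varphi\|^2,\qquad\nabla\mu=\mu(U+V),\qquad\partial_\theta\mu=\operatorname{div}\big(\mu(U-V)\big).$$
Integrating by parts and completing the square,
$$\begin{aligned}\Phi'&=\int\mu\Big[\big\langle\nabla\varphi,\,(1-\theta')U+(1+\theta')V\big\rangle-\|\nabla\varphi\|^2\Big]\\&\le\frac14\int\mu\,\big\|(1-\theta')U+(1+\theta')V\big\|^2.\end{aligned}$$
Because the loop is closed, $\int_0^T\theta'A(\theta)\,d\tau=\int_0^T\theta'B(\theta)\,d\tau=0$. The triangle inequality in $L^2$ therefore gives
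$$\Phi(T)-\Phi(0)\le\Big(\sqrt{J_\theta(A)}+\sqrt{J_\theta(B)}\Big)^2.$$

The left side does not depend on the loop. Average over the random loop of Lemma 10, and use the triangle inequality in $L^2$ again. With Lemma 8, we obtain
$$\Phi(T)-\Phi(0)\le\psi_{ab}(s)^2/\rho(T/s).$$

It remains to bound the two endpoints. Since $\mu_0\le a/K$, Jensen's inequality gives
$$\Phi(0)\le\ln\int\mu_0P_Ta\le\ln\frac{K_{aa}(T)}K.$$
Also,
$$\Phi(T)=\int\mu_0\ln a\ge\frac1K\int a\ln a.$$
As the smoothing is removed, the last integral tends to $0$, because the original $a$ takes only the values $0$ and $1$. The theorem follows. ∎

**Theorem 12.** Let $0<\delta\le1/4$, let $0<\xi,\varepsilon<1$, and let $d\ge2\varepsilon^{-2}\ln(2/\delta\xi)$. Suppose a $(c,f,\delta,\xi)$-scheme exists on $\mathbb R^d$. Put
$$\ell_0=\big(\sqrt{\ln4}+\sqrt{\ln20f}\big)^2,\qquad\ell_1=\Big(\sqrt{\ln\tfrac1{2\delta}}+\sqrt{\ln\tfrac f{2\delta}}\Big)^2,\qquad\tilde\kappa=c^2\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\frac{\ell_0}{\ell_1}.$$
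Then
$$\ln\frac1{4\xi}\le\frac{\ell_0}{\rho(\tilde\kappa)}.$$
If $\tilde\kappa\le2$, then moreover $f\xi\ge1/8$.

*Proof.* We first move to a torus. Put
$$t=\frac1{2d(1+\varepsilon)^2},\qquad T=\frac{c^2}{2d(1-\varepsilon)^2}.$$
Restrict the scheme to a large half-open cube, and identify the cube with a torus. Let $X$ be uniform in the cube, and let $Y_s=X+\sqrt{2s}\,Z$ on the torus. Take the cube so large that, for every $s\le T$, this sum wraps around with probability at most $\delta\xi/2$.

On the product of the scheme's probability space, $[M]$ and the torus, define
$$a(i,x)=\mathbf 1\{h(x)=i\},\qquad b(i,x)=\mathbf 1\{i\in R(x)\}.$$
Then $|a|=1$ and $|b|\le f$. Also $K_{ab}(s)=\Pr[h(X)\in R(Y_s)]$ and $K_{aa}(s)=\Pr[h(X)=h(Y_s)]$. By Fact 2 and the assumption on $d$,
$$K_{ab}(s)\ge1-2\delta\ \text{ for }s\le t,\qquad K_{aa}(T)\le2\xi.\tag{3.2}$$

Next we convert recall into distance. We claim that $K_{ab}(s_*)\ge1/2$ at $s_*=t\ell_1/\ell_0$. If $s_*\le t$, this follows from (3.2), so assume $s_*>t$.

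Color the machines independently and uniformly with $\lceil4f\rceil$ colors, and call the coloring $\chi$. Include $\chi$ in the probability space. For each color $j$, put
$$a'(j,x)=\mathbf 1\{\chi(h(x))=j\},\qquad b'(j,x)=\mathbf 1\{j\notin\chi(R(x))\}.$$
Then $|a'|=1$ and $f\le|b'|\le5f$. The quantity $K_{a'b'}(s)$ is the probability that no called machine has the color of $h(X)$. The probability that $h(X)$ is not called but shares its color with a called machine is at most $f/\lceil4f\rceil\le1/4$. Thus
$$\tfrac34-K_{ab}(s)\le K_{a'b'}(s)\le1-K_{ab}(s).$$

Suppose $K_{ab}(s_*)<1/2$. Then $K_{a'b'}(s_*)>1/4$, so $\psi_{a'b'}(s_*)^2<\ell_0$. By (3.2), $K_{a'b'}(t)\le2\delta$, so $\psi_{a'b'}(t)^2\ge\ell_1$. Lemma 9 now gives $s_*\ell_0>t\ell_1$, which contradicts the definition of $s_*$. This proves the claim.

Finally, the claim gives $\psi_{ab}(s_*)^2\le(\sqrt{\ln2}+\sqrt{\ln2f})^2\le\ell_0$. Since $T/s_*=\tilde\kappa$, both conclusions follow from Theorem 11 and (3.2). ∎

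### 3.4 The Trade-off

Let $\xi^*(c,f,\delta)$ be the infimum of the $\xi$ for which $(c,f,\delta,\xi)$-schemes exist in every dimension.

**Corollary 13.** Let $f\to\infty$, where $c\ge1$ and $\delta\in(0,1/4]$ may depend on $f$. Then
$$\frac{\ln(1/\xi^*)}{\ln f}\le\frac{1+o(1)}{\rho(\kappa)}.$$
If $\kappa\le f^{o(1)}$, then strict schemes achieve
$$\frac{\ln(1/\xi)}{\ln f}\ge(1-o(1))\max\{1,\kappa/4\}.$$
The ratio of $1/\rho(\kappa)$ to $\max\{1,\kappa/4\}$ is always less than $1.223$. It equals $1$ for $\kappa\le2$, and tends to $1$ as $\kappa\to\infty$.

*Proof.* Apply Theorem 12 with $\varepsilon\to0$. Uniformly in $c$ and $\delta$, we have $\ell_0=(1+o(1))\ln f$ and $\tilde\kappa=(1+o(1))\kappa$. By (2.1), $\rho(\tilde\kappa)=(1+o(1))\rho(\kappa)$. This gives the first bound.

For the second bound, use broadcast if $\kappa\le4$. Otherwise apply Theorem 5 with
$$\gamma=\ln\frac2\delta,\qquad\Lambda=\frac{\kappa\ln f}4,\qquad\ell=\ln\frac f{20\Lambda}.$$
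Solving the definition of $\ell$ for $\sigma$ gives
$$\frac{\sigma^2c^2}8=\frac{c^2\ell^2}{4(\sqrt\gamma+\sqrt{\gamma+\ell})^2}\ge(1-o(1))\Big(\frac\ell{\ln f}\Big)^2\Lambda.\tag{3.3}$$
The assumption on $\kappa$ gives $\ell=(1-o(1))\ln f$, as required.

By (2.1), the ratio is largest at $\kappa=4$, where it is $1/(1/2+1/\pi)<1.223$. The two remaining claims follow from the definition of $\rho$ and (2.1). ∎

The formula for $\ln f$ in Section 1.3 follows from this corollary and the identity
$$\kappa\ln f=c^2\big(\sqrt{\ln(f/\delta)}-\sqrt{\ln(1/\delta)}\big)^2.$$

**Corollary 14.** Fix $c\ge1$ and $\delta\in(0,1/4]$. Let $f^*(\xi)$ be the infimum of the costs achievable in every dimension. Let $\rho^*$ be any limit point of $\ln f^*(\xi)/\ln(1/\xi)$ as $\xi\to0$.

(a) If $c\le\sqrt2$, then $\rho^*=1$.

(b) If $c>\sqrt2$, then $\rho(c^2)\le\rho^*\le\rho_+(c)$. In particular,
$$\Big(1-\frac2{c^2}\Big)^3\le1-\rho^*\le\frac{\pi^2}6\Big(1-\frac2{c^2}\Big)^3.$$

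(c) For large $c$,
$$\frac4{c^2}-\frac{4\pi^2}{3c^6}\le\rho^*\le\frac4{c^2}-\frac{12}{c^6}+O(c^{-10}).$$

*Proof.* Theorem 12 forces $f^*\to\infty$ as $\xi\to0$. Then $\kappa\to c^2$, and Corollary 13 gives $\rho^*\ge\rho(c^2)$. The upper bounds come from broadcast and Theorem 7.

With $x=1-2/c^2$, we have $1-\rho(c^2)=x-\sin(\pi x)/\pi$. The inequality $\sin y\ge y-y^3/6$ gives the right side of (b) and the left side of (c).

For the right side of (c), take $\alpha=e^{-\lambda}$ with $\lambda=6/c^4$. The first expression in $\rho_+$ becomes
$$(1-e^{-2\lambda})\coth(\lambda c^2/2)=\frac4{c^2}\big(1-3c^{-4}+O(c^{-8})\big).\qquad∎$$

**Corollary 15.** Let $f=\Theta(\sqrt{\log n})$, $\delta=n^{-\Theta(1)}$ and $d\ge8\ln(2n/\delta)$, with $n$ large.

(a) There is a constant $c_0>0$ such that every scheme with $c\le c_0\sqrt{\log n/\log\log n}$ has $\xi\ge1/(8f)$.

(b) Fix $\epsilon>0$. For $1\le c\le(\log n)^{3/4-\epsilon}$, the optimal collision probability satisfies
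$$\ln\frac1\xi=\Theta\Big(\log\log n+\frac{c^2(\log\log n)^2}{\log n}\Big),$$
both for general schemes and for strict schemes.

*Proof.* Apply Theorem 12 with $\varepsilon=1/2$, and with $\xi$ replaced by $\max\{\xi,1/n\}$. Both $\kappa$ and $\tilde\kappa$ are $\Theta(c^2\log\log n/\log n)$. This gives (a). By (2.1), it also gives the $O(\cdot)$ half of (b). In both cases the resulting lower bound exceeds $1/n$, so it applies to $\xi$ itself.

For the other half, use the schemes from the proof of Corollary 13. Here $\Lambda\le f^{1-\Omega(1)}$, so $\ell=\Omega(\ln f)$. Then (3.3) loses only a constant factor. ∎

**Remark 16.** Fix $c$ and $\xi$ and let $\delta\to0$. By Theorem 12, schemes that work in all dimensions eventually need $f\ge1/(8\xi)$. So a bound on the network cost that is independent of the miss probability can save only a constant factor over broadcast. This does not contradict Remark 9 of [3]. There the cost is independent of the number of offsets, but the guarantee holds at a fixed failure probability $n^{-\Theta(1)}$.

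## 4 Numerical Comparison

The table evaluates Corollary 14(b), with lower bounds rounded down and upper bounds rounded up.

The first row shows what the log-convexity method of O'Donnell, Wu and Zhou [19] gives for this problem. Log-convexity says that $K_{aa}(T)\ge K_{aa}(2s)^{T/2s}$ for $T\ge2s$. Together with the easy case of Theorem 11, this yields the exponent $2/c^2$.

| $c^2$ | $2.25$ | $3$ | $4$ | $9$ |
|---|---|---|---|---|
| Log-convexity bound $2/c^2$ | 0.8888 | 0.6666 | 0.5000 | 0.2222 |
| Lower bound $\rho(c^2)$ | 0.9977 | 0.9423 | 0.8183 | 0.4268 |
| Upper bound (Theorem 7) | 0.9987 | 0.9549 | 0.8285 | 0.4283 |

The first upper bound uses spiked matrices. The others use $m=1$, with $\alpha=0.39$, $\alpha^2=\sqrt2-1$ and $\alpha=e^{-0.077}$ respectively.

The choice $m=1$ corresponds to the usual spherical-cap filters, and its bound does not give the cubic law. Let $c^2=2+\epsilon$ with $\epsilon\le1/2$. The cap expression in $\rho_+$ is always at least $1-\alpha^2$. It is below $1$ only if $2\alpha^\epsilon<1+\alpha^2$, which forces $\alpha<1/2$ and hence $\alpha^\epsilon<5/8$. So its saving is exponentially small in $1/\epsilon$.

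## 5 Related Work

The cost measure and the pairwise notion of load balance come from Bahmani, Goel and Shinde [3], who built on Panigrahy's Entropy LSH [20]. Gottesbüren et al. [10] prove guarantees for routing with an index built from the data. Beame and Rashtchian [4] bound the communication of one-round similarity joins. The zero-error version of our problem is that of sparse partitions, for which Filtser [9] proves dimension-dependent lower bounds. We know of no earlier bounds on the joint trade-off between $f$, $\delta$ and $\xi$.

O'Donnell, Wu and Zhou [19] proved the optimal lower bound for single-probe LSH. Panigrahy, Talwar and Wieder [21], Andoni et al. [1] and Christiani [6] proved lower bounds for several probes, using expansion or hypercontractivity. At linear space, the bound of [1] is $(2c^2-1)/c^4$. Aumüller et al. [2] use reverse small-set expansion to bound small collision probabilities from below, which is related to our use of Lemma 9.

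Exponents close to $4/c^2$ appear in the near-linear-space upper bounds of Kapralov [13], Christiani [6] and Andoni et al. [1]. Those bounds count the far points that a *query* examines. Our $\xi$ concerns two *stored* points, and its behavior differs: those query exponents are below $1$ for every $c>1$ in [1, 6], while ours has a threshold at $\sqrt2$.

Our constructions use several known ideas. The race is the Poisson functional representation of Li and El Gamal [18]. Its cells are the max-stable tessellations studied by Dombry and Kabluchko [8]; see [14] for background on Poisson processes. The planted race with $m=1$ adapts spherical-cap filters [5], applied after a Gaussian kernel embedding as in [6]. The free energy in Fact 3 is from [7, 16]. We have not seen spiked matrices used as hash functions before.

The densities $\mu_\theta$ form an entropic interpolation, and the identity behind Lemma 8 is standard in that theory [17]. The constant $4$ is the one in Ledrappier's inequality between asymptotic entropy and spectral gap [15], which was refined by Gouëzel, Mathéus and Maucourant [11]. Theorem 11 can be viewed as a finite-time counterpart for the heat flow. Sağlam [22] also bounds heat-kernel quantities by inserting time reversals into a conditioned walk. To our knowledge, the random loop of Lemma 10 and the resulting function $\rho$ are new.

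## 6 Conclusions

We studied how well a data-independent, single-copy scheme can separate far points with a given number of calls and a given recall. For large $f$ and $\kappa\le f^{o(1)}$, the exponent is determined within a factor $1.23$, and asymptotically exactly at both ends of the range. At constant recall, locality begins to improve the exponent exactly at $c=\sqrt2$, and the improvement grows cubically.

We have not found the exact exponent for fixed $\kappa>2$. The test function in Lemma 10 suggests that a better choice of loops will not close the gap. Our races are not designed for fast local evaluation. The lower bounds concern pairwise separation, and do not cover replication or placement that depends on the data.
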